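\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{center}
\textbf{\Large Optimal control of prostate cancer therapies\\[1mm]
without an upper bound on the cytotoxic effect}

\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A phase-field model of Colli, Gomez, Lorenzo, Marinoschi, Reali and Rocca describes prostate cancer under a cytotoxic and an antiangiogenic treatment. These authors proved the existence of optimal therapies and first order optimality conditions when the cytotoxic effect $U(t,x)$ has a prescribed upper bound. We remove this bound in every space dimension $d\ge2$, assuming that the $L^2$ cost of $U$ has a positive weight and that the tumor targets are bounded. The bound on the antiangiogenic effect is kept. Since $U$ multiplies the state, the $L^2$ cost is supercritical for $d\ge3$. We show nevertheless that optimal therapies exist, are bounded after any positive time, and satisfy the optimality conditions. If the initial tumor fraction has supremum less than one, then $U\le C/t$. This estimate also holds for all solutions of the original optimality system, with $C$ independent of the upper bound. If in addition $d\le4$, and the initial tumor and nutrient are of class $C^2$ and satisfy the boundary conditions, then $U\le C$, so that a large upper bound has no influence on the optimal therapies.
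\end{abstract}

\section{Introduction}

Men whose prostate cancer no longer responds to hormonal treatment are often given cytotoxic chemotherapy, and antiangiogenic drugs have been tested as a complement to it. Colli, Gomez, Lorenzo, Marinoschi, Reali and Rocca \cite{model} describe both treatments by a reaction-diffusion system for the tumor fraction $\phi$, a nutrient and the prostate specific antigen (PSA). In \cite{source} they select the therapy by minimizing a functional of the tumor, of the PSA and of the squared $L^2$ norms of the two drug effects. Their main results are the existence of an optimal control \cite[Theorem~3.3]{source} and the first order optimality conditions \cite[Theorem~4.4]{source}.

Both results require the cytotoxic effect $U(t,x)$ to stay below a ceiling $U_{\max}$, and the estimate of the adjoint state in \cite{source} depends on $U_{\max}$. This leaves open whether the ceiling is what keeps an optimal therapy bounded. As it is raised, the therapy might concentrate into spikes of growing intensity, and the optimality conditions might be lost in the limit.

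For other phase-field tumor models, control theory has advanced to global and second order conditions \cite{EK,CSS}, to sparse controls \cite{ST}, and to new state systems \cite{CRS,CCR}. The work closest to our question is that of Casas and Wachsmuth \cite{CW}. They obtain bounded optimal controls for semilinear equations with an $L^2$ cost and no box constraints, by estimating the solutions of truncated problems. Their control is additive, so it is not a coefficient of the adjoint equation. Here $U$ appears in that equation as a potential, with the unfavorable sign inside the tumor. The linear theory gives bounded solutions for potentials in $L^r$ of space-time with $r>(d+2)/2$ \cite{LSU}. Hence the $L^2$ cost is critical for $d=2$ and supercritical in the physical dimension $d=3$. In bilinear problems this obstacle is usually avoided by a ceiling or by a stronger cost, as in \cite{GMR}. Near $\phi=1$, the leading part of our optimality system is the Hopf--Cole form of an aggregating mean field game. Such games have classical solutions in subcritical regimes \cite{CT} and may have none in supercritical ones \cite{CG}.

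We prove that the ceiling can be dispensed with. Throughout, $d\ge2$, the cost of $U$ has a positive weight, and the tumor targets are bounded. We keep the ceiling on the antiangiogenic effect, which ensures that the nutrient is nonnegative. Let $\phi_0$ be the initial tumor fraction.
\begin{itemize}
\item[(a)] For all $0\le\phi_0\le1$, the problem with $U_{\max}=\infty$ has a solution. Every solution is bounded for $t\ge\tau$, for each $\tau>0$, and satisfies the first order conditions (Theorems~\ref{exist} and~\ref{main}). The minimum is taken over pairs of a control and a state. The control determines the state if $\|\phi_0\|_\infty<1$, but not in general.
\item[(b)] If $\|\phi_0\|_\infty<1$, then $U\le C/t$ for these solutions. The same holds for every solution of the optimality system of \cite{source}, optimal or not, with $C$ independent of $U_{\max}$ (Theorem~\ref{decay}).
\item[(c)] The estimate in (b) improves to $U\le C$ if $d\le4$ and the initial tumor and nutrient are $C^2$ and satisfy the boundary conditions. It also does so in any dimension, without smoothness, if $\|\phi_0\|_\infty<\frac12+\frac{\sqrt{d-1}}{d}$ (Theorem~\ref{global}). In both cases, all large ceilings give exactly the optimal therapies of the problem without ceiling.
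\end{itemize}
No smallness of the horizon, of the weights or of the model parameters is required. To our knowledge, no such estimates were available for a bilinear parabolic problem whose cost is supercritical and whose control can have the unfavorable sign.

The proof follows the averages of the adjoint state $w$ over shrinking cylinders. The weight $1-\phi^2$ turns the unfavorable term of the adjoint equation into a dissipation, which gives compactness at each scale. Next, $\phi$ is a bounded subsolution of a forward heat equation. Thus, at all but boundedly many scales, either the potential has the favorable sign or the control is nearly zero just before the cylinder. Since $w$ solves a backward equation and determines the control, this smallness passes into the cylinder itself.

Several ingredients are borrowed. Truncating the controls follows \cite{CW}, and the penalization that selects a given minimizer goes back to Barbu \cite{Barbu}. Uniqueness of the state is proved by the method of Barles and Murat \cite{BM}. Finding good scales from the supremum of a subsolution is an idea from the regularity theory of harmonic maps and related systems \cite{Caf,GH}. Duality identities and the conserved Hamiltonian are standard sources of estimates for mean field games; see \cite{CT,CG}.

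Section~\ref{secmodel} recalls the model and the control problem. Section~\ref{secexist} treats the state system and the existence of optimal therapies. Section~\ref{secopt} contains the uniform estimates and the optimality conditions, and Section~\ref{secconc} lists what remains open.

\section{Mathematical model}\label{secmodel}

\subsection{State system}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded smooth domain with outer normal $n$, and let $Q_T=(0,T)\times\Omega$. The tumor fraction $\phi$, the nutrient $\sigma$ and the tissue PSA $p$ satisfy in $Q_T$
\begin{align}
&\phi_t-\lambda\Delta\phi+F'(\phi)-m(\sigma)h'(\phi)=-Uh'(\phi),\label{s1}\\
&\sigma_t-\eta\Delta\sigma+(\gamma_h+\gamma_{ch}\phi)\sigma=S_h(1-\phi)+(S_c-S)\phi,\label{s2}\\
&p_t-D\Delta p+\gamma_pp=\alpha_h+\alpha_{ch}\phi,\label{s3}
\end{align}
with
\begin{equation}\label{s4}
\phi=\partial_n\sigma=\partial_np=0\ \text{ on }(0,T)\times\partial\Omega,\qquad(\phi,\sigma,p)(0)=(\phi_0,\sigma_0,p_0).
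\end{equation}
Here $F(\phi)=M\phi^2(1-\phi)^2$ and $h(\phi)=M\phi^2(3-2\phi)$. The constants $M$, $\lambda$, $\eta$, $D$, $\gamma_h$, $\gamma_c$, $\gamma_p$, $\alpha_h$, $\alpha_c$, $S_h$, $S_c$ are positive, and $\gamma_{ch}=\gamma_c-\gamma_h$, $\alpha_{ch}=\alpha_c-\alpha_h$, $S_{ch}=S_c-S_h$. The controls are the cytotoxic effect $U$ and the antiangiogenic effect $S$.

\subsection{Optimal control problem}

The cost functional of \cite{source} is
\begin{align*}
J={}&\frac{k_1}2\int_{Q_T}(\phi-\phi_Q)^2+\frac{k_2}2\int_\Omega(\phi(T)-\phi_\Omega)^2+k_3\int_\Omega\phi(T)\\
&+\frac{k_4}2\int_0^T\Big[\Big(\int_\Omega p\,dx-p_\Omega\Big)^+\Big]^2dt+k_5\int_\Omega p(T)
+\frac{k_6}2\int_{Q_T}U^2+\frac{k_7}2\int_{Q_T}S^2,
\end{align*}
with weights $k_i\ge0$. For $U_{\max}\in(0,\infty]$ we put
\[
\mathcal U(U_{\max})=\{(U,S)\in L^2(Q_T)^2:\ 0\le U\le U_{\max},\ 0\le S\le S_{\max}\}.
\]
Problem $(P_{U_{\max}})$ is to minimize $J$ over all $(U,S)\in\mathcal U(U_{\max})$ and all corresponding states, in the sense of Definition~\ref{defstate}. For finite $U_{\max}$ it is the problem of \cite{source}. A dilation of $x$ preserves its form, so we take $\lambda=1$.

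\section{Existence results}\label{secexist}

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ or $L^r(Q_T)$, and $e^{t\Delta_D}$ for the Dirichlet heat semigroup of $\Omega$. Constants $C$ may depend on the data, but never on $U_{\max}$ or on the solution under consideration.

\medskip\noindent\textbf{Hypotheses.} As in \cite{source}, $m$ is smooth with $m,m',m''$ bounded, $0\le\phi_0\le1$, the functions $\sigma_0,p_0$ are bounded and nonnegative, $0<S_{\max}\le S_c$, and $p_\Omega\in L^2(0,T)$. In addition, we always assume
\begin{equation}\label{hyp}
k_6>0,\qquad\phi_Q\in L^\infty(Q_T),\qquad\phi_\Omega\in L^\infty(\Omega).
\end{equation}

\begin{definition}\label{defstate}
A \emph{state} of $(U,S)\in\mathcal U(\infty)$ is a variational solution of \eqref{s1}--\eqref{s4} with $0\le\phi\le1$ and
\[
\phi\in H^1(0,T;H^{-1}(\Omega))\cap L^2(0,T;H^1_0(\Omega)),\quad
\sigma,p\in H^1(0,T;H^1(\Omega)')\cap L^2(0,T;H^1(\Omega)).
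\]
\end{definition}

When $U$ is bounded there is exactly one state \cite[Theorem~3.2]{source}. With the notation
\[
\kappa(\phi)=\phi(1-\phi),\qquad a=6MU,\qquad b=6Mm(\sigma)-2M(1-2\phi),
\]
equation \eqref{s1} becomes
\begin{equation}\label{phi}
\phi_t-\Delta\phi=(b-a)\kappa(\phi).
\end{equation}
We fix a constant $K$, depending only on the data, with $|b|\le K$.

\begin{theorem}\label{state}
\begin{itemize}
\item[(i)] Every $(U,S)\in\mathcal U(\infty)$ has a state. All states satisfy $0\le\sigma,p\le C$ and
\begin{equation}\label{barrier}
\phi(t)\le e^{Kt}e^{t\Delta_D}\phi_0,\qquad1-\phi(t)\ge e^{-Kt}\big(1-e^{t\Delta_D}\phi_0\big).
\end{equation}
\item[(ii)] Let $(U_j,S_j)\in\mathcal U(\infty)$ converge weakly in $L^2(Q_T)^2$ to $(U,S)$, and let $\phi_{0,j}\to\phi_0$ in $L^2(\Omega)$, with $0\le\phi_{0,j}\le1$. Any sequence of corresponding states has a subsequence converging to a state of $(U,S)$, in $L^2(Q_T)$ and, at time $T$, in $L^2(\Omega)$.
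\item[(iii)] If $\|\phi_0\|_\infty<1$, the state is unique.
\end{itemize}
\end{theorem}

\begin{proof}
The bounds on $\sigma$ and $p$ follow from the maximum principle and $0\le\phi\le1$. Since $a\ge0$, the right side of \eqref{phi} is at most $K\min\{\phi,1-\phi\}$, and comparison gives \eqref{barrier}.

In (ii), all reaction terms are bounded in $L^2(Q_T)$. So the states are bounded in the spaces of Definition~\ref{defstate}, and their values at time $T$ are bounded in $H^1(\Omega)$. The Aubin--Lions and Rellich theorems give a subsequence converging in the stated sense and almost everywhere. Then $h'(\phi_j)$ converges boundedly almost everywhere, so $U_jh'(\phi_j)\rightharpoonup Uh'(\phi)$. The other terms are treated in the same way, which proves (ii). Existence follows by applying (ii) to $(\min\{U,j\},S)$.

For (iii), take two states. By \eqref{barrier}, $\phi_1,\phi_2\le1-\delta$ for some $\delta>0$. The functions $y_i=\artanh\phi_i$ are bounded and vanish on $\partial\Omega$. For positive times the $\phi_i$ are strong solutions, and
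\[
\partial_ty_i-\Delta y_i+H_i=(b_i-a)\frac{\phi_i}{1+\phi_i},\qquad H_i=2\tanh(y_i)|\nabla y_i|^2.
\]
Put $e=y_1-y_2$ and $y^s=y_2+se$. Since $\tanh'(y^s)\ge\delta$ for $0\le s\le1$,
\[
(H_1-H_2)e\ge\int_0^1\big(2\delta|\nabla y^s|^2e^2-4|\nabla y^s||e||\nabla e|\big)ds\ge-\frac2\delta|\nabla e|^2.
\]
Test the difference of the equations with $|e|^{r-2}e$, where $r=1+2/\delta$. The diffusion absorbs $H_1-H_2$. The term containing $a$ has the favorable sign, because $\phi/(1+\phi)$ is increasing. The remaining term is Lipschitz in $(y_i,\sigma_i)$. Together with the usual $L^r$ estimate for the difference of the equations \eqref{s2}, this gives
\[
\frac d{dt}\big(\|e\|_r^r+\|\sigma_1-\sigma_2\|_r^r\big)\le C\big(\|e\|_r^r+\|\sigma_1-\sigma_2\|_r^r\big).
\]
Both norms tend to zero as $t\to0$, so they vanish identically. Then $p_1=p_2$ as well.
\end{proof}

\begin{theorem}\label{exist}
Problem $(P_{U_{\max}})$ has a solution for every $U_{\max}\in(0,\infty]$.
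\end{theorem}

\begin{proof}
All terms of $J$ are nonnegative and $k_6>0$, so the controls of a minimizing sequence are bounded in $L^2(Q_T)^2$. We conclude by Theorem~\ref{state}(ii) and the weak lower semicontinuity of the norm.
\end{proof}

\begin{remark}\label{nonuniq}
The assumption in Theorem~\ref{state}(iii) cannot be dropped if $d\ge3$. Let $\phi_0=1$ on a ball $B_R(0)\Subset\Omega$, and let $T<R^2$. Set $a=a_0/t$ on $\Pi=\{|x|^2<t\}$ and $a=0$ elsewhere. Then $a\in L^2(Q_T)$, and $u=1-\phi$ solves $u_t-\Delta u=(a-b)u(1-u)$.

Let $k>a_0$ be an integer and let $P$ be the caloric polynomial with $P(0,x)=|x|^{2k}$. For large $c_0$, the function $R^{-2k}e^{Kt}(P+c_0t^k)$ is a supersolution for $\partial_t-\Delta-a-K$, and it is at least $1$ on $\partial B_R$. So the controls $\min\{a,j\}$ lead, as $j\to\infty$, to a state with $u\le Ct^k$ on $\Pi$.

Now let $\xi$, with $\max\xi=1$, be the first Dirichlet eigenfunction of $-\Delta-\frac12x\cdot\nabla$ in the unit ball, with eigenvalue $\lambda_1$. If $a_0\ge KT+2\lambda_1+2$, then $\frac12\min\{1,t/s\}\xi(x/\sqrt t)$ is a subsolution in $\Pi$ for each $s>0$. For the control $a$ and the datum $\min\{\phi_0,1-1/j\}$, it lies below $u$ at small times by \eqref{barrier}, and hence in all of $\Pi$. Letting $s\to0$ and $j\to\infty$, we obtain a second state, with $u\ge\frac12\xi(x/\sqrt t)$ on $\Pi$.
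\end{remark}

\section{Optimality conditions}\label{secopt}

The adjoint system of \cite{source} can be written as
\begin{align}
&-w_t-\Delta w+a\kappa'(\phi)w=cw-Bz+f,\label{w}\\
&-z_t-\eta\Delta z+(\gamma_h+\gamma_{ch}\phi)z=6Mm'(\sigma)\kappa(\phi)w,\label{z}\\
&-q_t-D\Delta q+\gamma_pq=k_4\Big(\int_\Omega p\,dx-p_\Omega\Big)^+,\label{q}
\end{align}
with $w=\partial_nz=\partial_nq=0$ on the lateral boundary and
\begin{equation}\label{final}
w(T)=k_2(\phi(T)-\phi_\Omega)+k_3,\qquad z(T)=0,\qquad q(T)=k_5.
\end{equation}
The coefficients are
\[
c=m(\sigma)h''(\phi)-F''(\phi),\qquad B=\gamma_{ch}\sigma+S-S_{ch},\qquad f=\alpha_{ch}q+k_1(\phi-\phi_Q).
\]
For finite $U_{\max}$, Theorem~4.4 and Remark~4.6 of \cite{source} state that an optimal control satisfies, almost everywhere in $Q_T$,
\begin{gather}
U=\min\{U_{\max},\,k_6^{-1}h'(\phi)w^+\},\label{ocU}\\
(k_7S-\phi z)(s-S)\ge0\quad\text{for all }s\in[0,S_{\max}].\label{ocS}
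\end{gather}
Their proof uses the embedding $H^1\subset L^4$, but only to estimate products with the solution of the linearized system. That solution is bounded, since its coefficients and sources are. So the result holds in every dimension.

By Theorem~\ref{state}(i) and \eqref{hyp}, we can enlarge $K$ so that
\[
|b|,\ |c|,\ |B|,\ |f|+1,\ |w(T)|\le K
\]
for all controls and states. With $N=6MU_{\max}$ and $\beta=36M^2/k_6$, condition \eqref{ocU} reads
\begin{equation}\label{law}
a=\min\{N,\beta\kappa(\phi)w^+\}.
\end{equation}

We call \emph{extremal} a control in $\mathcal U(U_{\max})$, for some finite $U_{\max}$, together with its state and a solution of \eqref{w}--\eqref{final}, such that \eqref{law} holds. Condition \eqref{ocS} is not required. For later use, we allow $f$ in \eqref{w} to be replaced by any function with $|f|\le K$.

Until the end of the proof of Theorem~\ref{global}, we consider an extremal and assume $\|\phi_0\|_\infty<1$. By \eqref{barrier},
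\begin{equation}\label{sep}
0\le\phi\le1-\delta,\qquad\phi(t,x)\le Ct^{-1/2}\dist(x,\R^d\setminus\Omega),
\end{equation}
with $\delta>0$ depending only on the data. Since $N<\infty$, the functions $w$ and $z$ are bounded, although not yet uniformly in $N$. By parabolic regularity \cite{LSU}, $\phi$ belongs to $W^{2,1}_r$ away from $t=0$, and $w$ away from $t=T$, for all $r<\infty$. We define $a$ at every time in $[0,T)$ by \eqref{law}. We set
\[
g=1-\phi^2,\qquad G=|f-Bz|,
\]
and extend $\phi,w,a,G$ by zero outside $\Omega$.

\subsection{A weighted inequality for the adjoint state}

Define
\[
\mathcal L_\phi v=-(gv)_t-\Delta(gv)-4\dv(v\phi\nabla\phi)+2v|\nabla\phi|^2.
\]
The product rule gives, for smooth $\phi$ and any distribution $v$,
\begin{equation}\label{ident}
\mathcal L_\phi v=g(-v_t-\Delta v)+2\phi v(\phi_t-\Delta\phi).
\end{equation}

\begin{proposition}\label{weighted}
Let $v=w^+$ or $v=w^-$. In the sense of distributions on $(0,T)\times\R^d$,
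\begin{align}
\phi_t-\Delta\phi+a\kappa(\phi)&\le K,\label{i1}\\
-v_t-\Delta v+a\kappa'(\phi)v&\le Kv+G,\label{i2}\\
\mathcal L_\phi v+(1-\phi)^2av&\le3Kgv+G.\label{i3}
\end{align}
\end{proposition}

\begin{proof}
Inequality \eqref{i1} follows from \eqref{phi} and $\partial_n\phi\le0$. Let $0\le\zeta\in C_c^\infty((0,T)\times\R^d)$. Test \eqref{w} with $\pm\zeta\min\{1,v/s\}$, which vanishes on $\partial\Omega$. Drop the nonnegative term containing $|\nabla v|^2/s$ and let $s\to0$. This gives \eqref{i2}.

Repeat the argument with $g\zeta$ in place of $\zeta$. The integrations by parts corresponding to \eqref{ident} are justified by the regularity of $\phi$ and $w$. They produce no boundary terms, since $v=0$ on $\partial\Omega$. We obtain
\[
\mathcal L_\phi v\le g\big(-a\kappa'(\phi)v+Kv+G\big)+2\phi v(b-a)\kappa(\phi).
\]
Now \eqref{i3} follows from $g\kappa'+2\phi\kappa=(1-\phi)^2$ and $\kappa\le g\le1$.
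\end{proof}

From now on $\mu=1/d$.

\begin{proposition}\label{rough}
There are constants $C$, $C_1\ge1$ and $T_0\in(0,T)$ with the following properties.
\begin{itemize}
\item[(i)] $\sup_t\|w(t)\|_1+\|a\|_{L^2(Q_T)}\le C$.
\item[(ii)] $|w|\le C$ on $(T-T_0,T)\times\Omega$.
\item[(iii)] If $W\ge1$ and $|w|\le4W$ on $(t_1,T)\times\Omega$, then $w^-+G\le C_1W^{1-\mu}$ there.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Integrate \eqref{i3} in space, for both choices of $v$, and apply the $L^1$ estimate to \eqref{z}. Using $\kappa\le g$, we get
\begin{equation}\label{L1}
-\frac d{dt}\int_\Omega(g|w|+|z|)+\int_\Omega(1-\phi)^2a|w|\le C\int_\Omega(g|w|+|z|)+C.
\end{equation}
The claim follows from Gronwall's lemma, $g\ge1-\phi\ge\delta$ and $a^2\le\beta a|w|$.

(ii) Let $y(t)=\|w(t)\|_\infty+\|z(t)\|_\infty$. Since $a\le\beta|w|$, Duhamel's formula gives $y(t)\le K+C\int_t^T(1+y^2)$. This bounds $y$ on an interval of fixed length.

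(iii) By (i) and interpolation, $\|w(t)\|_d\le CW^{1-\mu}$ for $t>t_1$. At time $s\le T$, the Neumann heat semigroup maps $L^d$ to $L^\infty$ with norm at most $Cs^{-1/2}$. Hence $|z|+G\le CW^{1-\mu}$. By \eqref{law} we have $aw^-=0$, so \eqref{i2} and the maximum principle give the bound on $w^-$.
\end{proof}

\subsection{Averages over shrinking cylinders}

Fix $(t_0,x_0)\in(0,T-T_0]\times\Omega$ and set $R_0=\sqrt{T_0}/2$. For $0<R\le R_0$ let
\[
\mathcal C_R=(t_0,t_0+R^2)\times B_R(x_0),\qquad A(R)=\frac1{|\mathcal C_R|}\int_{\mathcal C_R}w^+,\qquad\Gamma(R)=R^2\min\{N,\beta A(R)\}.
\]
The cylinders point to the future because $w$ solves a backward equation. The number $\Gamma(R)$ measures the strength of the control at scale $R$. We say that a time $s\ge0$ with $t_0-R^2\le s\le t_0$ is \emph{$\eps$-quiet for $R$} if
\[
\big|\{x\in B_R(x_0):\ R^2a(s,x)>\eps\ \text{ or }\ \phi(s,x)<1/8\}\big|\le\eps|B_R|.
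\]

\begin{proposition}\label{step}
There is $C_0=C_0(d)$ such that for every $\theta\in(0,1/2]$ one can find $\eps\in(0,1)$, depending only on $\theta$ and the data, with the following property. Suppose that $R\le\eps$, that $w^-+G\le\eps A(R)$ on $(t_1,T)\times\Omega$ for some $t_1\in[0,t_0]$, and that one of these conditions holds:
\begin{itemize}
\item[(a)] $\phi\le1/2$ in $\mathcal C_R$;
\item[(b)] $\Gamma(R)\le\eps$ or $\Gamma(R)\ge1/\eps$;
\item[(c)] some time $s\ge t_1$ is $\eps$-quiet for $R$.
\end{itemize}
Then $A(\theta R)\le C_0A(R)$.
\end{proposition}

\begin{proof}
By the mean value inequality there is $C_d$ such that, if $\omega\ge0$ has integral at most $|B_1|$ and
\begin{equation}\label{sub}
-\omega_t-\Delta\omega\le0\quad\text{in }(0,1)\times B_{3/4},
\end{equation}
then $\omega\le C_d$ almost everywhere in $(0,1/4)\times B_{1/2}$. We take $C_0=2C_d$.

Suppose that the claim fails for a sequence $\eps_j\to0$, with extremals, base points and radii depending on $j$. Then $A(R)>0$. Compose with $(t,x)\mapsto(t_0+R^2t,x_0+Rx)$, and denote by $\phi_j,w_j,a_j$ the functions obtained from $\phi$, $w/A(R)$, $R^2a$. Let $\Omega_j$ be the rescaled domain and $v_j=w_j^+$. The mean of $v_j$ equals $1$ on $\mathcal C=(0,1)\times B_1$ and exceeds $C_0$ on $(0,\theta^2)\times B_\theta$. With $\Gamma_j=\Gamma(R)$, the law \eqref{law} implies
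\begin{equation}\label{twosided}
\Gamma_j\min\{1,\kappa(\phi_j)v_j\}\le a_j\le\Gamma_j\max\{1,v_j\}.
\end{equation}
After rescaling, the right side of \eqref{i1} is at most $K\eps_j$, and those of \eqref{i2}, \eqref{i3} are at most $C\eps_j(1+v_j)$. We pass to subsequences freely, and assume $\Gamma_j\to\Gamma_\infty\in[0,\infty]$.

\emph{Compactness.} Let $\zeta\in C_c^\infty([0,1)\times B_1)$. Test the rescaled \eqref{i3} with $\zeta^2$ on $(s,1)\times B_1$, and use
\[
8v_j|\zeta\nabla\phi_j\cdot\nabla\zeta|\le v_j\zeta^2|\nabla\phi_j|^2+16v_j|\nabla\zeta|^2.
\]
In view of \eqref{sep}, we find
\begin{equation}\label{cacc}
\sup_{0<s<1}\int_{B_1}(\zeta^2v_j)(s)+\int_{\mathcal C}\zeta^2v_j\big(|\nabla\phi_j|^2+a_j\big)\le C_\zeta.
\end{equation}
By \eqref{i1}, \eqref{i2} and \eqref{cacc}, Lemma~\ref{compact} applies to $\phi_j$ and to $v_j$. Thus
\[
v_j\to\omega,\qquad\phi_j\to\psi,\qquad\nabla\phi_j\to\nabla\psi
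\]
in $L^1_{\rm loc}(\mathcal C)$ and almost everywhere, and $\int_{\mathcal C}\omega\le|B_1|$. By the first term of \eqref{cacc}, no mass is lost at $t=0$ over $B_\theta$. So the mean of $\omega$ on $(0,\theta^2)\times B_\theta$ is at least $C_0$, and it suffices to prove \eqref{sub} to reach a contradiction.

The functions $v_j|\nabla\phi_j|$ are locally equi-integrable, by the Cauchy--Schwarz inequality, \eqref{cacc} and the convergence of $v_j$. Vitali's theorem and Fatou's lemma therefore give
\begin{equation}\label{limit}
\mathcal L_\psi\omega\le0\quad\text{in }\mathcal C.
\end{equation}
Along a subsequence, one of the following four cases occurs.

\emph{Case 1: condition (a) holds.} Then $\kappa'(\phi_j)\ge0$, and \eqref{sub} follows from \eqref{i2}.

\emph{Case 2: $\Gamma_\infty=\infty$.} By \eqref{twosided}, $a_jv_j\to\infty$ almost everywhere on $\{\kappa(\psi)\omega>0\}$. This set is null by \eqref{cacc}. Since $\psi\le1-\delta$, we get $\psi\omega=0$, and \eqref{limit} implies \eqref{sub}.

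\emph{Case 3: $\Gamma_\infty=0$.} By \eqref{twosided}, $a_j\to0$ in $L^1(\mathcal C)$. We may assume that $\min\{1,\dist(\cdot,\R^d\setminus\Omega_j)\}$ converges uniformly on $B_1$ to a function $\rho$. Let $(t,x)\in\mathcal C$. If $\rho(x)>0$, then $\psi$ solves the heat equation near $(t,x)$ and is smooth there. So \eqref{ident} and \eqref{limit} give $-\omega_t-\Delta\omega\le0$ near this point. If $\rho(x)=0$, the second bound in \eqref{sep}, which is preserved by the rescaling, shows that $\phi_j\le1/2$ in a fixed neighborhood of $(t,x)$ for large $j$. There we argue as in Case~1. Since \eqref{sub} is a local property, it holds.

\emph{Case 4: $0<\Gamma_\infty<\infty$ and condition (c) holds.} Let $s_j\in[-1,0]$ be the rescaled quiet time. Since $\phi_j=0$ outside $\Omega_j$, we have $|B_1\setminus\Omega_j|\to0$. The exterior cone condition for $\Omega$ then gives $\overline{B}_{3/4}\subset\Omega_j$ for large $j$. At time $s_j$, we have $a_j\le\eps_j$ and $\kappa(\phi_j)\ge\delta/8$ outside a subset of $B_1$ of vanishing measure. By \eqref{twosided}, $v_j(s_j)\to0$ in measure on $B_1$.

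Set $y_j=\min\{w_j+\eps_j,1\}$. For $t\ge s_j$ it takes values in $[0,1]$, and $y_j(s_j)\to0$ in $L^1(B_1)$. Where $y_j<1$ we have $|w_j|\le1$ and $|a_jw_j|=a_jv_j\le\Gamma_jy_j$. Kato's inequality applied to the rescaled \eqref{w} gives
\[
\partial_ty_j+\Delta y_j\le\Gamma_jy_j+C\eps_j\quad\text{in }(s_j,1)\times B_{3/4}.
\]
Let $\xi>0$ be the first Dirichlet eigenfunction of $-\Delta$ in $B_{3/4}$, with eigenvalue $\lambda_1$. Since $y_j\ge0$ and $\partial_n\xi\le0$,
\[
\frac d{dt}\int_{B_{3/4}}y_j\xi\le(\lambda_1+\Gamma_j)\int_{B_{3/4}}y_j\xi+C\eps_j.
\]
By Gronwall's lemma, the integral tends to zero uniformly on $[s_j,1]$. Hence $\omega=0$ in $(0,1)\times B_{3/4}$, and \eqref{sub} holds again.
\end{proof}

We now fix $\theta\in(0,1/2]$ with $C_0\le\theta^{-\mu}$, and the corresponding $\eps$. Put $R_j=\theta^jR_0$. An index $j\ge0$ is called \emph{exceptional} if $\sup_{\mathcal C_{R_j}}\phi>1/2$ and no time is $\eps$-quiet for $R_j$.

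\begin{proposition}\label{count}
The number of exceptional indices with $4R_j^2\le t_0$ is at most $C$, uniformly in $(t_0,x_0)$.
\end{proposition}

\begin{proof}
Let $\Phi(R)$ be the supremum of $\phi$ on $(t_0-R^2,t_0+R^2)\times B_R(x_0)$. We claim that there is $\eps'\in(0,1)$, depending only on the data, such that an $\eps$-quiet time for $R$ exists whenever
\[
4R^2\le\min\{t_0,T_0\},\qquad R\le\eps',\qquad\Phi(2R)>1/2,\qquad\Phi(2R)-\Phi(\eps'R)\le\eps'.
\]

Otherwise take counterexamples with $\eps'=\eps'_k\to0$, and rescale $\phi$ and $a$ as before. By \eqref{i1}, the continuous functions
\[
y_k=\Phi(2R)-\phi_k+KR^2(t+4)\ge0
\]
satisfy $\partial_ty_k-\Delta y_k\ge a_k\kappa(\phi_k)\ge0$ in $(-4,4)\times B_2$. There are points tending to $(0,0)$ at which the values of $y_k$ tend to zero. Such a value dominates the integral of $y_k$, at any earlier time, against the Dirichlet heat kernel of $B_{3/2}$. As this kernel is positive, $y_k\to0$ in $L^1_{\rm loc}((-4,0)\times B_{3/2})$. Testing the differential inequality, we see that $a_k\kappa(\phi_k)\to0$ in the same space.

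Along a subsequence, $\phi_k$ thus converges in measure on $(-1,-1/2)\times B_1$ to a constant in $[1/2,1-\delta]$. Consequently $a_k\to0$ in measure there. Fubini's theorem provides an $\eps$-quiet time for large $k$, and this contradiction proves the claim.

So an exceptional index with $4R_j^2\le t_0$ satisfies $R_j>\eps'$ or $\Phi(2R_j)-\Phi(\eps'R_j)>\eps'$. The first holds for boundedly many $j$. So does the second, because $\Phi$ is nondecreasing with values in $[0,1]$ and the intervals $(\eps'R_j,2R_j)$ have bounded overlap.
\end{proof}

\subsection{Estimates independent of the ceiling}

\begin{theorem}\label{decay}
Assume the hypotheses of Section~\ref{secexist} and $\|\phi_0\|_\infty<1$. There is $C$, independent of $U_{\max}$, such that every extremal satisfies
\begin{equation}\label{Ct}
U(t,x)+|w(t,x)|\le\frac Ct\quad\text{in }Q_T.
\end{equation}
\end{theorem}

\begin{proof}
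By \eqref{law}, it suffices to bound the finite number $\Theta=\sup_{Q_T}t|w|$. Choose $(t_0,x_0)\in Q_T$ such that $W=|w(t_0,x_0)|$ satisfies $t_0W\ge\Theta/2$. We may suppose that $W$ exceeds any given constant depending on the data. We have $|w|\le4W$ for $t>t_1:=t_0/2$, so Proposition~\ref{rough}(iii) gives
\[
w^-+G\le L:=C_1W^{1-\mu}\quad\text{for }t>t_1.
\]
For large $W$ it follows that $w(t_0,x_0)=W$, and Proposition~\ref{rough}(ii) shows that $t_0\le T-T_0$.

Call an index $j$ \emph{bad} if $R_j>\eps$, or $\eps<NR_j^2<1/\eps$, or $j$ is exceptional and $4R_j^2\le t_0$. By Proposition~\ref{count}, there are at most $C$ bad indices, whatever $N$ is. Put
\[
A_j=A(R_j),\qquad E_j=\eps^{-1}\max\big\{L,\ \beta^{-1}\min\{R_j^{-2},4/t_0\}\big\}.
\]
Suppose that $j$ is not bad and $A_j\ge E_j$. If $4R_j^2\le t_0$, condition (a) or (c) of Proposition~\ref{step} holds, since a quiet time is then at least $3t_0/4$. If $4R_j^2>t_0$, then $\beta R_j^2A_j\ge1/\eps$, and condition (b) holds. In both cases
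\[
A_{j+1}\le\theta^{-\mu}A_j.
\]
For all other indices we use the trivial inequality $A_{j+1}\le\theta^{-d-2}A_j$.

Given $j$, let $i\le j$ be the last index with $A_i<E_i$, or $i=0$ if there is none. Between $i$ and $j$, the trivial inequality is needed only at $i$ and at bad indices. Also $A_0\le C$, by Proposition~\ref{rough}(i). Hence
\begin{equation}\label{growth}
A_j\le C(R_i/R_j)^\mu(1+E_i)\le CR_j^{-\mu}\big(W^{1-\mu}+t_0^{\mu/2-1}\big),
\end{equation}
where we used $R^\mu\min\{R^{-2},4/t_0\}\le Ct_0^{\mu/2-1}$.

By \eqref{i2} and $a\le\beta|w|$, the function $v=w^+$ satisfies $-v_t-\Delta v\le CW^2$ for $t>t_1$. The mean value inequality gives
\[
W\le C_2\big(A_j+R_j^2W^2\big)\quad\text{for all }j.
\]
Take the first $j$ with $C_2R_j^2W\le1/2$. Then $R_j^{-1}\le CW^{1/2}$, and \eqref{growth} yields
\begin{equation}\label{close}
W\le CW^{1-\mu/2}+CW^{\mu/2}t_0^{\mu/2-1}.
\end{equation}
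For large $W$ the first term on the right is absorbed. What remains is $t_0W\le C$.
\end{proof}

Near $t=0$, Proposition~\ref{count} misses the scales above $\sqrt{t_0}$, because they have no past. We can make up for this under either of the following conditions:
\begin{itemize}
\item[(B1)] $d\le4$, $\|\phi_0\|_\infty<1$, $\phi_0,\sigma_0\in C^2(\overline\Omega)$, and $\phi_0=\partial_n\sigma_0=0$ on $\partial\Omega$;
\item[(B2)] $\|\phi_0\|_\infty<\frac12+\frac{\sqrt{d-1}}d$.
\end{itemize}
The threshold in (B2) equals $1$ for $d=2$ and is about $0.97$ for $d=3$.

\begin{theorem}\label{global}
Assume the hypotheses of Section~\ref{secexist} and either {\rm(B1)} or {\rm(B2)}. There is $C$, independent of $U_{\max}$, such that every extremal satisfies
\begin{equation}\label{Cb}
U+|w|\le C\quad\text{in }Q_T.
\end{equation}
\end{theorem}

\begin{proof}
In both cases Theorem~\ref{decay} applies. With \eqref{z} and Proposition~\ref{rough}(i), it gives
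\begin{equation}\label{log}
\|z(t)\|_\infty\le C(1+|\log t|),\qquad\int_{Q_T}|w|^{3/2}\le C\int_0^Tt^{-1/2}\|w(t)\|_1\,dt\le C.
\end{equation}

\emph{Assume (B1).} We first prove that
\begin{equation}\label{trace}
\int_\Omega a(0,x)^2dx\le C.
\end{equation}
Since $a$ is bounded in $L^2(Q_T)$, so is $\phi$ in $H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))$. By $L^r$ regularity for \eqref{s2}, $\sigma_t$ is bounded in $L^3(Q_T)$. Let $\Lambda(y)=\int_0^y\min\{N,\beta s^+\}\,ds$, and consider the Hamiltonian
\[
\mathcal H(t)=\int_\Omega\big(-\nabla\phi\cdot\nabla w+b\kappa(\phi)w-\Lambda(\kappa(\phi)w)\big)dx,
\]
which is locally absolutely continuous on $[0,T)$. We have $\Lambda'(\kappa w)=a$ and $(b\kappa)_t=c\phi_t+6Mm'(\sigma)\kappa\sigma_t$. Hence \eqref{phi} and \eqref{w} give
\begin{align*}
\mathcal H'&=\int_\Omega\Big(w_t\big(\Delta\phi+(b-a)\kappa\big)+\phi_t\big(\Delta w+cw-a\kappa'w\big)+6Mm'(\sigma)\kappa w\sigma_t\Big)\\
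&=\int_\Omega\Big(\phi_t(Bz-f)+6Mm'(\sigma)\kappa w\sigma_t\Big).
\end{align*}
By \eqref{log}, $\int_0^T|\mathcal H'|\le C$. On $(T/2,T)$ the functions $a,w,z$ are uniformly bounded, so the energy estimate for \eqref{w} bounds $\nabla w$ in $L^2$ there. Thus $|\mathcal H|\le C$ at some time in this interval, and so $|\mathcal H(0)|\le C$. Therefore
\[
\int_\Omega\Lambda(\kappa(\phi_0)w(0))=-\mathcal H(0)+\int_\Omega\big(\Delta\phi_0+b(0)\kappa(\phi_0)\big)w(0)\le C,
\]
by Proposition~\ref{rough}(i). Since $\Lambda\ge(\Lambda')^2/(2\beta)$, this proves \eqref{trace}.

Next we bound the number of all exceptional indices at a point $(t_0,x_0)$. At most one index has $t_0/4<R_j^2<t_0$. By Proposition~\ref{count}, it is then enough to count those with $t_0\le R_j^2\le R_*^2$, for a fixed $R_*\le1$. By \eqref{barrier} and the uniform continuity of the zero extension of $\phi_0$, we can choose $R_*$ so that, for these radii $R=R_j$,
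\[
\phi\le1/2\ \text{ in }\mathcal C_R\ \text{ if }\phi_0(x_0)\le1/4,\qquad\phi_0\ge1/8\ \text{ in }B_R(x_0)\ \text{ otherwise}.
\]
If $j$ is exceptional, the second alternative holds and the time $0$ is not $\eps$-quiet. So $a(0)>\eps R^{-2}$ on a subset of $B_R(x_0)$ of measure at least $\eps|B_R|$. Since $|B_{\eps R/2}|\le\eps|B_R|/2$,
\[
\int_{B_R(x_0)\setminus B_{\eps R/2}(x_0)}a(0)^2\ge\tfrac12\eps^3|B_1|R^{d-4}\ge\tfrac12\eps^3|B_1|.
\]
This is the only place where $d\le4$ is used. The annuli have bounded overlap, so \eqref{trace} bounds the number of such $j$.

Now repeat the proof of Theorem~\ref{decay}, starting from a point where $W=|w(t_0,x_0)|\ge\frac12\sup_{Q_T}|w|$. Take $t_1=0$ and $E_j=L/\eps$, and count all exceptional indices as bad. Condition (a) or (c) holds at every other index. We obtain \eqref{growth} and \eqref{close} without the terms containing $t_0$, and hence $W\le C$.

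\emph{Assume (B2).} Choose $\ell$ with $\max\{\frac12,\|\phi_0\|_\infty\}<\ell<\frac12+\frac{\sqrt{d-1}}d$. Then $2\sqrt{\ell(1-\ell)}>1-2/d$, so there is $r>d/2$ with $1-1/r\le2\sqrt{\ell(1-\ell)}$. The quadratic polynomial
\[
P(\phi)=r(\ell-\phi)\kappa'(\phi)+\kappa(\phi)=(2r-1)\phi^2-(r-1+2r\ell)\phi+r\ell
\]
has discriminant $(r-1)^2-4r^2\ell(1-\ell)\le0$, so $P\ge0$. By \eqref{barrier}, there is a fixed $\tau\in(0,T)$ such that $\ell-\phi\ge1/C$ for $t\le\tau$.

Let $v=w^+$ and differentiate $\int_\Omega(\ell-\phi)v^r$, using \eqref{phi} and \eqref{w}. (If $r<2$, first approximate $v^r$ by smooth convex functions of $w$.) The two terms containing $\nabla\phi\cdot\nabla v$ cancel, and the one containing $|\nabla v|^2$ has the favorable sign. Thus, on $(0,\tau)$,
\[
-\frac d{dt}\int_\Omega(\ell-\phi)v^r+\int_\Omega aP(\phi)v^r\le C\int_\Omega(v^r+G^r).
\]
By \eqref{Ct}, \eqref{log} and Gronwall's lemma, $\sup_t\|a(t)\|_r\le\beta\sup_t\|v(t)\|_r\le C$. Duhamel's formula for \eqref{w} now gives
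\[
\|w(t)\|_\infty\le C+C\int_t^T(s-t)^{-d/(2r)}\|w(s)\|_\infty\,ds.
\]
The kernel is integrable, and the singular Gronwall lemma yields \eqref{Cb}.
\end{proof}

\subsection{The problem without ceiling}

\begin{theorem}\label{main}
Assume the hypotheses of Section~\ref{secexist}, and let $(U^*,S^*)$, with state $(\phi^*,\sigma^*,p^*)$, be any solution of $(P_\infty)$.
\begin{itemize}
\item[(i)] $U^*$ is bounded on $(\tau,T)\times\Omega$ for every $\tau>0$. The adjoint system \eqref{w}--\eqref{final} has a unique variational solution on each of these sets, and almost everywhere in $Q_T$
\[
U^*=\frac1{k_6}h'(\phi^*)w^+,\qquad(k_7S^*-\phi^*z)(s-S^*)\ge0\quad\text{for all }s\in[0,S_{\max}].
\]
\item[(ii)] If $\|\phi_0\|_\infty<1$, then $U^*+|w|\le C/t$.
\item[(iii)] If {\rm(B1)} or {\rm(B2)} holds, then $U^*+|w|\le C_*$, with $C_*$ depending only on the data. For every $U_{\max}\ge C_*$, the problems $(P_{U_{\max}})$ and $(P_\infty)$ have the same solutions.
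\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that $\|\phi_0\|_\infty<1$, and let $J^*$ be the minimum of $(P_\infty)$. Penalizing $U-U^*$ would change the law \eqref{law}, so we use instead
\[
\widetilde J=J+\tfrac12\|\phi-\phi^*\|_2^2+\tfrac12\|S-S^*\|_2^2.
\]
As in Theorem~\ref{exist}, $\widetilde J$ has a minimizer $(U_j,S_j)$ in $\mathcal U(j)$, for each integer $j\ge1$. By Theorem~\ref{state}(ii) and (iii), the value of $\widetilde J$ at $(\min\{U^*,j\},S^*)$ tends to $J^*$. Since $J\ge J^*$, it follows that
\[
J(U_j,S_j)\to J^*,\qquad\phi_j\to\phi^*,\quad S_j\to S^*\ \text{ in }L^2(Q_T).
\]
Then also $\sigma_j\to\sigma^*$ and $p_j\to p^*$.

Let $\overline U$ be a weak limit of a subsequence of $U_j$. The pair $(\overline U,S^*)$ has the state $(\phi^*,\sigma^*,p^*)$ and is optimal. By \eqref{s1}, $\overline U=U^*$ where $h'(\phi^*)\ne0$. On the remaining set both functions vanish, since setting them to zero there would otherwise lower the cost without changing the state. Hence $\overline U=U^*$.

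The optimality conditions for $\widetilde J$ are \eqref{w}--\eqref{ocS}, with $f+\phi_j-\phi^*$ in place of $f$ and $k_7S_j+S_j-S^*$ in place of $k_7S$. The new source is bounded by $K$, so $(U_j,S_j)$ is an extremal, and Theorem~\ref{decay} gives $U_j+|w_j|\le C/t$.

On each set $(\tau,T)\times\Omega$, the adjoint systems therefore have uniformly bounded coefficients and data. By the energy estimate and the Aubin--Lions theorem, a subsequence of the adjoint states converges in $L^2$ and almost everywhere. The limit solves the adjoint system of $(U^*,S^*)$, which is linear with bounded coefficients on this set and so has only one solution. For large $j$ the ceiling $j$ is not attained on this set. Passing to the limit in \eqref{ocU} and \eqref{ocS}, we obtain (i) and (ii).

Under (B1) or (B2), Theorem~\ref{global} gives in the same way the bound in (iii). If $U_{\max}\ge C_*$, all solutions of $(P_\infty)$ are then admissible for $(P_{U_{\max}})$. So the two problems have the same minimum and the same solutions.

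Finally, let $0\le\phi_0\le1$ be arbitrary and let $\tau\in(0,T)$. By \eqref{barrier}, $\|\phi^*(\tau/2)\|_\infty<1$. The running cost is additive in time, and states can be concatenated. Hence the restriction of our solution to $(\tau/2,T)$ is optimal for the problem that starts from $(\phi^*,\sigma^*,p^*)(\tau/2)$. The first part of the proof gives (i) on $(\tau,T)\times\Omega$. By uniqueness, the adjoint states obtained for different $\tau$ agree where both are defined.
\end{proof}

\begin{remark}
If $\|\phi_0\|_\infty<1$, an optimal therapy for a finite ceiling can reach that ceiling only at times $t\le C/U_{\max}$, by \eqref{Ct}. Moreover, \eqref{Ct} and $L^r$ regularity bound $\phi$ and $w$ in $W^{2,1}_r((\tau,T-\tau)\times\Omega)$ for all $r<\infty$. On such sets $U$ is thus Lipschitz in space and H\"older continuous in time, uniformly in $U_{\max}$.
\end{remark}

\begin{remark}
For controls depending only on time, the optimality condition is that $U$ is the projection of $k_6^{-1}\int_\Omega h'(\phi)w\,dx$ onto $[0,U_{\max}]$ \cite[Remark~4.7]{source}. Inequality \eqref{L1} uses neither \eqref{law} nor \eqref{sep}, and $h'(\phi)\le6M(1-\phi^2)$. So in that setting optimal controls are bounded independently of $U_{\max}$, for all $0\le\phi_0\le1$ and in every dimension.
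\end{remark}

\section{Conclusions}\label{secconc}

When the cytotoxic effect has a positive quadratic cost and the targets are bounded, the existence theorem and the optimality conditions of \cite{source} hold without a ceiling on this effect. In two and three dimensions, for $C^2$ initial data that satisfy the boundary conditions and have $\max\phi_0<1$, the cost alone keeps every optimal therapy bounded. A sufficiently high ceiling then plays no role.

Two questions remain. Our constants come from compactness arguments and are not explicit, so we cannot say whether a clinically realistic ceiling is high enough to be inactive. Also, outside (B1) and (B2), we do not know whether an optimal therapy can be unbounded as $t\to0$. In particular, we do not claim that the rate $1/t$ or the restriction $d\le4$ is sharp.

\appendix
\section{Supplementary mathematical results}

We include a proof of the following standard compactness fact.

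\begin{lemma}\label{compact}
Let $O\subset\R^{1+d}$ be open, and let $y_j$ and $f_j$ be bounded in $L^1_{\rm loc}(O)$. Suppose that $\partial_ty_j-\Delta y_j\le f_j$ for all $j$, or that $-\partial_ty_j-\Delta y_j\le f_j$ for all $j$, in the sense of distributions. Then $y_j$ and $\nabla y_j$ are relatively compact in $L^1_{\rm loc}(O)$.
\end{lemma}

\begin{proof}
By time reversal it suffices to treat the first case. The distribution $f_j-(\partial_t-\Delta)y_j$ is a nonnegative measure, and testing with a cutoff bounds its mass on compact sets. Hence the measures $\nu_j=(\partial_t-\Delta)y_j$ have uniformly bounded variation on any open set $O'\Subset O$. Let $\tilde y_j$ be the space-time convolution of $\nu_j|_{O'}$ with the heat kernel. The kernel and its spatial gradient are locally integrable on $\R^{1+d}$, so translations act continuously on them in $L^1_{\rm loc}$. By the Kolmogorov--Riesz theorem, $\tilde y_j$ and $\nabla\tilde y_j$ are relatively compact in $L^1(O')$. The differences $y_j-\tilde y_j$ solve the heat equation in $O'$ and are bounded in $L^1(O')$, so they are relatively compact in $C^1_{\rm loc}(O')$.
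\end{proof}

\end{document}
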